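\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\hM}{\widehat M}
\newcommand{\hV}{\widehat V}
\newcommand{\hW}{\widehat W}
\newcommand{\hZ}{\widehat Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}

\title{Black-box Selective Inference for Arbitrary Rules\\ in Exponentially High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
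Black-box selective inference corrects for selection by rerunning the selection algorithm. The coverage theorem of Liu, Markovic-Voronov and Taylor assumes a summary statistic of fixed dimension, a consistent bootstrap, and a selection probability that is Lipschitz and accurately learned. We prove a finite-sample guarantee that needs none of these. It applies whenever the summary statistic is a sum of independent vectors that satisfy a Poincar\'e inequality. For the mean of $n$ log-concave vectors in up to $e^{cn}$ dimensions, and after any measurable selection event of probability $p$, the conditional coverage error is at most $C\sqrt{\log^3(e^2/p)/n}$. This rate cannot be improved even in dimension one. The bound holds for the interval based on the true selection probability and for an interval computed from any number of reruns. A learned selection probability adds an explicit error term. We also treat estimated covariances, and give applications to adaptive trials, the cross-validated lasso, knockoffs and sequential testing.
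\end{abstract}

\section{Introduction}

A parameter that was chosen by looking at the data cannot be analyzed as if it had been fixed in advance. Conditional selective inference therefore asks for coverage given the outcome of the selection \citep{FST14,Lee16}. To deliver it, one must know how the selection event cuts the sample space, and one must know the distribution of the estimator on that event. For a complicated algorithm run on non-normal data, neither is available.

The first difficulty can be met by rerunning the algorithm. \citet{MTT19} and \citet{LMT22} assume that selection depends on a summary statistic $\hZ\in\R^d$, called the basis. They learn the selection probability as a function of $\hZ$ and use it to reweight a normal density. Theorem~4.5 of \citet{LMT22} asserts asymptotic coverage for fixed $d$ and known covariance under four assumptions: asymptotic normality, bootstrap consistency, a locally Lipschitz selection probability, and accurate learning. The Lipschitz assumption fails near the boundary of every deterministic rule, which is where selection bias arises. Later methods improve the computation within a specified parametric model \citep{LP25,HL26}. \citet{GVW26} dispense with the basis and obtain asymptotically valid tests when the behavior of the algorithm stabilizes as the sample grows.

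Work on the second difficulty uses the structure of the rule. Polyhedral events are treated by \citet{TRTW18} in fixed dimension, and by \citet{TT17} and \citet{JT23} in growing dimension. Events of vanishing probability are treated by \citet{TT18}, \citet{Pan23} and \citet{BGGP26} for rules that are smoothed by randomization. A black box need not have either structure. To our knowledge, no earlier nonparametric guarantee for the reweighted normal pivot covers all measurable rules, growing dimension and rare selection together.

This paper provides one. Let $\hZ$ be a sum of independent vectors, each with Poincar\'e constant at most $\rho$ when measured against the covariance of the sum. For a sample mean $\rho$ is typically of order $1/n$, and in regression it is of the order of the largest leverage. If $\rho\log(3d)$ is below a universal constant, then for every rule and every output $M$ of probability $p$, the interval $\mathcal I$ satisfies
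\[
\Big|\PP\{\theta\in\mathcal I\mid \hM=M\}-(1-\alpha)\Big|\le C\sqrt{\rho\log^3(e^2/p)} .
\]
In this range of dimensions the basis can be far from normal in total variation. The pivot, however, uses only the law of the estimator given the rest of the basis. We show that this conditional law can be replaced by a normal one at a small \emph{relative} cost, even on very rare events. An additive normal approximation would have to be divided by $p$, and $p$ is often smaller than $1/d$.

The use of a Poincar\'e inequality for strong central limit theorems goes back to \citet{JB04} and \citet{ABBN04}. Multivariate versions appear in \citet{CFP19}, \citet{DWX26} and \citet{DF26}. They control transport distance, entropy or Fisher information for the whole sum, and do not give relative errors on arbitrary rare events.

Section~\ref{sec:problem} sets up the black-box interval. Section~\ref{sec:estimate} shows why bootstrap training data fail in high dimension and describes a pivot that needs no learning. Section~\ref{sec:theory} states the main theorem, shows that it is sharp, and extends it to estimated covariances. Section~\ref{sec:apps} gives applications, and the appendix contains the proofs.

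\section{Problem formulation}\label{sec:problem}

Let $X_1,\dots,X_n$ be independent random vectors in $\R^d$, not necessarily identically distributed. The basis $\hZ=\sum_iX_i$ has unknown mean $\mu$ and invertible covariance $\Sigma$. As in the analysis of \citet{LMT22}, we take $\Sigma$ to be known; Theorem~\ref{thm:cov} relaxes this. The algorithm returns $\hM=\mathcal S(\hZ,\omega)$, where $\omega$ is independent of the data and may be absent. We assume only that $\mathcal S$ is measurable.

Fix a possible output $M$, and write
\[
\pi(z)=\PP\{\mathcal S(z,\omega)=M\},\qquad p=\PP\{\hM=M\}>0 .
\]
The target is $\theta=a^\top\mu$, where $a\ne0$ may depend on $M$. Its estimator $\hat\theta=a^\top\hZ$ has variance $\sigma^2=a^\top\Sigma a$. Throughout, $C$ and $c$ are positive universal constants that may change from line to line, and $|\cdot|$ is the Euclidean or Frobenius norm.

\subsection{The black-box interval}

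We recall the construction of \citet{LMT22}, including their option of integrating out an ancillary statistic. Let $\Lambda$ be a $d\times(k-1)$ matrix of full column rank with $\Lambda^\top\Sigma a=0$, for which $\Lambda^\top\mu=0$ is known. Put
\[
\Gamma=\Sigma a/\sigma^2,\qquad \hV=\Sigma\Lambda(\Lambda^\top\Sigma\Lambda)^{-1}\Lambda^\top\hZ,\qquad \hW=\hZ-\Gamma\hat\theta-\hV .
\]
The basic case is $k=1$, with $\hV=0$. Let $\Sigma_V=\Cov(\hV)$, and let $\tilde\pi(z)=\E\,\pi(z+V)$ with $V\sim\N(0,\Sigma_V)$. For $q:\R^d\to[0,1]$ define
\[
H_q(\vartheta)=\frac{\int_{-\infty}^{\hat\theta}\varphi(x;\vartheta,\sigma^2)\,q(\Gamma x+\hW)\,\rd x}{\int_\R\varphi(x;\vartheta,\sigma^2)\,q(\Gamma x+\hW)\,\rd x},
\]
where $\varphi$ is the normal density and $0/0=0$. We call $H_{\tilde\pi}$ the \emph{oracle pivot}. An estimate $\hat\pi$ of $\tilde\pi$ gives the \emph{learned pivot} $H_{\hat\pi}$. Any pivot $H$ is inverted into
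\[
\mathcal I(H)=\{\vartheta:\alpha/2\le H(\vartheta)\le1-\alpha/2\}.
\]

These pivots are designed for the following \emph{reference law} $\PP^\circ$. Keep the true law of $\hW$, draw $\hat\theta\sim\N(\theta,\sigma^2)$ and $\hV\sim\N(0,\Sigma_V)$ independently of it and of each other, and run the algorithm on $\Gamma\hat\theta+\hV+\hW$. Only $k$ of the $d$ directions are normal under $\PP^\circ$.

\subsection{A running example: drop the losers}\label{sec:dtl}

A trial records $n_1$ i.i.d.\ response vectors for $K$ arms, which may be dependent across arms. The arm with the largest mean receives $n_2$ further independent responses. For a fixed arm $M$, regard its second-stage responses as defined whether or not it wins. Take $\hZ=(\bar Y^{(1)},\bar Y^{(2)}_M)\in\R^{K+1}$, the first-stage means followed by the second-stage mean. The pooled estimator corresponds to $a=(n_1e_M,n_2)/(n_1+n_2)$. The difference between the two stages, $\Lambda=(e_M,-1)$, has mean zero and is uncorrelated with $\hat\theta$, so we may take $k=2$. Here $\pi$ is discontinuous, $d$ grows with $K$, and $p$ is typically of order $1/K$.

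\section{Estimating the selection probability}\label{sec:estimate}

\subsection{Bootstrap training data in high dimension}

When $k=1$, the pivot needs $\pi$ on a line through $\hZ$. In high dimension, bootstrap replicates may carry no information about that line. Let $Y_i$ be i.i.d.\ $\N(0,I_d)$, let $\hZ=n^{-1/2}\sum_iY_i$ and $a=e_1$, and select when
\[
\hZ_1>z_{1-\alpha/2}\quad\text{or}\quad|\hZ|^2>5d/4,
\]
where $z_{1-\alpha/2}$ is the normal quantile. Given the resampling counts $w_i$, and averaging over the data, a bootstrap basis is $\N(0,vI_d)$ with
\[
v=n^{-1}\textstyle\sum_iw_i^2\ge1+2\,\#\{i:w_i=0\}/n .
\]
By the bounded differences inequality, $v\ge3/2$ with probability at least $1-e^{-cn}$ for $n\ge3$. Hence all of $B$ replicates are selected with probability at least $1-B(e^{-cn}+e^{-cd})$. A learner that fits a constant to constant labels then returns the unadjusted interval. Its conditional coverage tends to zero if $n,d\to\infty$ and $\log B=o(\min(n,d))$, because $\PP\{|\hZ|^2>5d/4\}\to0$.

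\subsection{Reruns along a line}

We therefore place the reruns where the pivot needs them. Fix an integer $B\ge1$ and a spacing $h>0$.
\begin{enumerate}
\item Draw $j_0$ uniformly from $\{0,\dots,B\}$, and set $x_j=\hat\theta+(j-j_0)h\sigma$ for $0\le j\le B$.
\item Set $\ell_{j_0}=1$. For $j\neq j_0$ set $\ell_j=\mathbf 1\{\mathcal S(\Gamma x_j+V_j+\hW,\omega_j)=M\}$, with fresh independent draws $V_j\sim\N(0,\Sigma_V)$ and $\omega_j$.
\item Draw $U$ uniformly from $[0,1]$, and form the \emph{rerun pivot}
\[
H_{\rm re}(\vartheta)=\frac{\sum_{j<j_0}\ell_j\,\varphi(x_j;\vartheta,\sigma^2)+U\varphi(\hat\theta;\vartheta,\sigma^2)}{\sum_{j=0}^B\ell_j\,\varphi(x_j;\vartheta,\sigma^2)} .
\]
\end{enumerate}
The same $B$ reruns serve every $\vartheta$. A dataset with a prescribed basis is obtained by translating the observations. The construction combines the grid of \citet{LMT22} with two known devices: the observed point is placed at a random position \citep{BC89}, and its weight is included in the sum \citep{Har12}.

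\begin{proposition}[Exactness under the reference law]\label{prop:exact}
Under $\PP^\circ$ and given $\hM=M$, both $H_{\tilde\pi}(\theta)$ and $H_{\rm re}(\theta)$ are uniform on $[0,1]$, for every $B$ and $h$. Under the same law, $H_{\rm re}(\vartheta)\to H_{\tilde\pi}(\vartheta)$ in probability for each $\vartheta$ as $h\to0$ and $Bh\to\infty$.
\end{proposition}

Under $\PP^\circ$, then, the number of reruns affects only the power. The main task is to pass from $\PP^\circ$ to the true law.

\section{Theoretical analysis}\label{sec:theory}

Our first assumption says that each summand is small and that its law has no gaps.

\begin{assumption}[Poincar\'e inequality]\label{a:poin}
For every $i$ and every continuously differentiable Lipschitz function $g$,
\[
\Var g(X_i)\le\rho\;\E\big[\nabla g(X_i)^\top\Sigma\,\nabla g(X_i)\big].
\]
\end{assumption}

Say that a vector $Y$ has standardized Poincar\'e constant $\kappa$ if $\Var g(Y)\le\kappa\,\E[\nabla g(Y)^\top\Cov(Y)\nabla g(Y)]$ for all such $g$. For the mean of $n$ independent copies of $Y$, the assumption holds with $\rho=\kappa/n$. The inequality for $Y$ is preserved by linear maps and by stacking independent vectors. Every log-concave vector has $\kappa\le C$, by the recent resolution of the Kannan--Lov\'asz--Simonovits conjecture \citep[see][]{BKL26}. We use this fact only in examples, where the earlier bound $\kappa\le C\log(2d)$ of \citet{Kla23} could be substituted. The assumption does not require a density. In regression, for instance, each summand lies on a line.

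\begin{assumption}[Dimension]\label{a:dim}
$\rho\log(3d)\le1/2400$.
\end{assumption}

For sample means this allows $d$ of order $e^{cn/\kappa}$. We have not tried to optimize the constant. No assumption is placed on the selection rule.

\begin{theorem}[Conditional coverage]\label{thm:main}
Suppose Assumptions~\ref{a:poin} and~\ref{a:dim} hold. Put
\[
L=\log(e^2k/p),\qquad\delta=\sqrt{\rho\,k\,L^3}.
\]
\begin{enumerate}
\item[(i)] Let $H$ be the oracle pivot, or the rerun pivot with any $B$ and $h$. For every Borel set $I\subset[0,1]$, of Lebesgue measure $|I|$,
\[
\Big|\PP\{H(\theta)\in I\mid\hM=M\}-|I|\Big|\le C\delta .
\]
In particular, the conditional coverage of $\mathcal I(H)$ is within $C\delta$ of $1-\alpha$.
\item[(ii)] Let $\hat\pi$ be any estimate, possibly computed from the same data, and let
$\mathrm{err}=\int\varphi(x;\theta,\sigma^2)\,|\hat\pi-\tilde\pi|(\Gamma x+\hW)\,\rd x$. For every $\ep\in(0,1)$,
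\[
\Big|\PP\{\theta\in\mathcal I(H_{\hat\pi})\mid\hM=M\}-(1-\alpha)\Big|\le C\delta+3\ep+\PP\{\mathrm{err}>\ep^2p\mid\hM=M\}.
\]
\end{enumerate}
\end{theorem}

If the algorithm has at most $m$ outputs, we can average (i) over $M$. Jensen's inequality then bounds the unconditional coverage error by $C\sqrt{\rho k\log^3(e^2km)}$.

It is instructive to compare with the regime of \citet{LMT22}. There $\hat\theta$ is asymptotically normal, $\hZ$ concentrates at $\mu$, and $\pi$ has a fixed Lipschitz constant nearby. If $p$ is bounded below, conditioning on selection changes the law of the data by $\E|\pi(\hZ)-p|/(2p)\to0$ in total variation, so even the unadjusted interval is asymptotically valid. The rerun interval is also valid there, for fixed $B$ and $h$ and without Assumption~\ref{a:poin}. Indeed, its labels are asymptotically i.i.d.\ and independent of $\hat\theta$, so Proposition~\ref{prop:exact} applies in the limit. Theorem~\ref{thm:main} covers the cases in which the selection bias persists.

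The price is Assumption~\ref{a:poin}, which asymptotic normality does not imply. Some such assumption is unavoidable. Let $\hZ$ be binomial$(n,1/2)$, and select when $(\hZ-\mu)/\sigma>z_{1-\alpha/2}$ or $\hZ$ is not an integer. Then $\pi=1$ almost everywhere, the oracle interval is unadjusted, and its conditional coverage is zero. The next result shows that the rate and the range of dimensions are also of the right order.

\begin{proposition}[Sharpness]\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] Let $n\ge\nu$ and $8\le b\le\nu^{1/6}$. There is a problem satisfying both assumptions, with $d=k=1$, $\rho=4/\nu$ and $cb^2\le L\le Cb^2$, in which the oracle interval has conditional coverage at most
$1-\alpha-c\,\alpha(1-\alpha)\sqrt{\rho L^3}$. When $\nu=n$, the summands are i.i.d.\ and log-concave.
\item[(ii)] There are problems with i.i.d.\ summands, $k=1$, $\rho=4/n$, $d=2\cdot4^n$ and $p\to\alpha/2$, in which the conditional coverage of the oracle interval tends to zero.
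\end{enumerate}
\end{proposition}

Finally, we remove the known covariance when $k=1$. The pivots then depend on $\Sigma$ only through $\Sigma a$. Given an estimate $\hat c$ of this vector, use $\hat\sigma^2=a^\top\hat c$ and $\hat\Gamma=\hat c/\hat\sigma^2$, with any convention if $\hat\sigma^2\le0$. The estimate is computed from a small part of the data, which is still used for selection and in $\hat\theta$.

\begin{theorem}[Estimated covariance]\label{thm:cov}
Suppose Assumptions~\ref{a:poin} and~\ref{a:dim} hold and $k=1$. Let $A$ be a fixed index set with $\Cov(\sum_{i\in A}X_i)\preceq\gamma^2\Sigma$. Let $\hat c$ depend only on $(X_i)_{i\in A}$ and on independent external data, and put $\Delta=|\Sigma^{-1/2}(\hat c-\Sigma a)|/\sigma$. Then, for any $L\ge\log(e^2/p)$, Theorem~\ref{thm:main}(i) holds for the plug-in pivots with the bound
\[
CL^{3/2}(\sqrt\rho+\gamma)+C\,\frac{\PP\{\Delta>\gamma\}+e^{-L}}{p}.
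\]
\end{theorem}

For an i.i.d.\ mean, compute $\hat c$ from the sample covariance of $m$ observations. The Poincar\'e inequality bounds the variance of each standardized coordinate of $\hat c$ by $4\kappa/(m-1)$, so $\E\Delta^2\le4\kappa d/(m-1)$. Take $m\asymp\sqrt{\kappa dn}$ and $\gamma=(\kappa d/n)^{1/8}$, and let $L$ grow slowly. If $\kappa d=o(n)$, the conditional coverage then tends to $1-\alpha$, uniformly over all rules with $p$ bounded below.

\section{Applications}\label{sec:apps}

We evaluate the bound on versions of the problems that \citet{LMT22} studied by simulation. Covariances are taken as known.

\subsection{Drop the losers and the Benjamini--Hochberg procedure}

Let the response vectors of Section~\ref{sec:dtl} be log-concave, so that $\rho\le C/\min(n_1,n_2)$. For $K\ge2$, every arm that wins with probability at least $K^{-2}$ has conditional coverage error at most
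\[
C\sqrt{\log^3K\,/\min(n_1,n_2)} .
\]
(If Assumption~\ref{a:dim} fails, this bound is trivial.) Any other way of choosing an arm from the first-stage means obeys the same bound.

Similarly, apply the Benjamini--Hochberg procedure to the mean of $n$ i.i.d.\ log-concave vectors, with $\log(3d)\le cn$. Condition on the rejection of hypothesis $j$, an event of probability $p_j$. The interval for $\mu_j$ has coverage error at most $C\sqrt{\log^3(e^2/p_j)/n}$, whatever the dependence between coordinates.

\subsection{Lasso and knockoffs}

Let $\mathbf X$ be a fixed $n\times d$ design of full column rank, with rows $x_i$ and largest leverage $h_{\max}$. Let the responses $y_i$ be independent, with arbitrary means, a common variance and standardized Poincar\'e constant $\kappa$. Then $\hZ=\sum_ix_iy_i$ satisfies Assumption~\ref{a:poin} with $\rho=\kappa h_{\max}$, because $(x_i^\top v)^2\le h_{\max}\,v^\top\mathbf X^\top\mathbf Xv$ for all $v$. Each least squares coefficient in a selected submodel has the form $a^\top\hZ$. Under Assumption~\ref{a:dim}, every algorithm that sees $y$ through $\mathbf X^\top y$ therefore has coverage error at most
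\[
C\sqrt{\kappa\,h_{\max}\log^3(e^2/p)} .
\]
If $\kappa=O(1)$, $h_{\max}=O(d/n)$ and $p\ge n^{-O(1)}$, this vanishes for $d=o(n/\log^3n)$.

For the lasso tuned by minimizing cross-validated squared error, stack the vectors $\mathbf X_f^\top y_f$ over the folds $f$ and use the within-fold leverages. Data carving is the same with two folds. For the knockoff filter with lasso statistics, condition on the knockoffs and append them to $\mathbf X$.

\subsection{Repeated significance tests}

Suppose i.i.d.\ observations arrive in batches of size at least $m$, and an arbitrary rule based on the batch means decides when to stop. To condition on stopping at look $T$, take the first $T$ batch means as the basis. Then $d=T$ and $\rho=\kappa/m$. For $t$-tests, append the batch means of squares. The pair $(Y,Y^2)$ has no density, but it is a Lipschitz image of $Y$ when $Y$ is bounded. Hence $\rho=O(1/m)$ still holds, with a constant depending on the law of $Y$.

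\section{Conclusion}

Regularity of the data can replace all regularity of the selection algorithm. Under a Poincar\'e inequality, the black-box interval is as accurate in exponentially high dimension as it is, in the worst case, in dimension one. Our results require a basis that is a sum of independent terms, and they exclude discrete data. They concern coverage rather than length. We do not know whether the dependence on $k$, or the rate in Theorem~\ref{thm:cov}, is optimal.

\appendix
\section{Proofs}

Standardize by setting $\xi_i=\Sigma^{-1/2}(X_i-\E X_i)$ and $K_i=\Cov(\xi_i)$. For an index set $J$, write
\[
S_J=\sum_{i\in J}\xi_i,\qquad K_J=\sum_{i\in J}K_i,\qquad Q_Jg(x)=\E g(x+S_J).
\]
Let $S$ be the full sum. Then $\sum_iK_i=I$ and $\Var g(\xi_i)\le\rho\,\E|\nabla g(\xi_i)|^2$. In particular $K_i\preceq\rho I$. The variance of a vector means $\E|Y-\E Y|^2$. Let $\mathcal C$ be the class of bounded $C^1$ functions with bounded gradient.

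The lemmas below use only $\rho\log(3d)\le1/1200$. With
\[
\eta=e^{-1/(576\rho)},
\]
this gives $3d\le\eta^{-1/2}$.

\subsection{Proof of Theorem~\ref{thm:main}}

The theorem rests on the following lemma, proved in Section~\ref{sec:replace}.

\begin{lemma}[Normal replacement with relative error]\label{lem:replace}
Let $P$ be an orthogonal projection of rank $k$, and let $S^\circ=(I-P)S+PN$ with $N$ an independent standard normal vector. If $L\ge2$ and $\delta=\sqrt{\rho kL^3}\le c$, then every Borel $f:\R^d\to[0,1]$ satisfies
\[
|\E f(S)-\E f(S^\circ)|\le C\delta\,\big(\E f(S)+\sqrt k\,e^{-L}\big).
\]
\end{lemma}

We may assume $\delta\le c$, since the theorem is otherwise trivial. Let $P$ project onto the column space of $\Sigma^{1/2}[a,\Lambda]$. Then $(\hat\theta,\hV)$ is an affine function of $PS$, and $\hW$ is an affine function of $(I-P)S$. Replacing $S$ by $S^\circ$ produces exactly the law $\PP^\circ$.

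Let $\mathcal E\subset\{\hM=M\}$ be an event determined by $\hZ$ and independent auxiliary randomness. Apply the lemma to $f(s)$, the probability of $\mathcal E$ over that randomness when $S=s$. Since $\E f(S)\le p$ and $\sqrt k\,e^{-L}\le p$,
\begin{equation}\label{eq:transfer}
|\PP(\mathcal E)-\PP^\circ(\mathcal E)|\le C\delta p .
\end{equation}
Proposition~\ref{prop:exact} gives $\PP^\circ\{H(\theta)\in I,\hM=M\}=|I|\,\PP^\circ\{\hM=M\}$. Apply \eqref{eq:transfer} to both sides and divide by $p$. This proves (i).

For (ii), let $\bar\pi$ be the denominator of $H_{\tilde\pi}(\theta)$. It equals $\PP^\circ\{\hM=M\mid\hW\}$, so $\PP^\circ\{\bar\pi\le\ep p,\hM=M\}\le\ep p$. By \eqref{eq:transfer},
\[
\PP\{\bar\pi\le\ep p\mid\hM=M\}\le\ep+C\delta .
\]
Suppose $\bar\pi>\ep p$ and $\mathrm{err}\le\ep^2p$. Then the denominator of $H_{\hat\pi}(\theta)$ is positive, and
\[
\bar\pi\,\{H_{\hat\pi}(\theta)-H_{\tilde\pi}(\theta)\}=\int\big(\mathbf 1\{x\le\hat\theta\}-H_{\hat\pi}(\theta)\big)\,\varphi(x;\theta,\sigma^2)\,(\hat\pi-\tilde\pi)(\Gamma x+\hW)\,\rd x .
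\]
The two pivots therefore differ by at most $\mathrm{err}/\bar\pi\le\ep$. Now apply (i) to $[\alpha/2,1-\alpha/2]$ enlarged and shrunk by $\ep$ at each end. \qed

\subsection{Technical lemmas}

For $g\in\mathcal C$ and $D=\E\nabla g(\xi_i)$, the Poincar\'e inequality applied to $g-\ip D\cdot$ gives
\begin{equation}\label{eq:linear}
\E\big(g(\xi_i)-\E g(\xi_i)-\ip D{\xi_i}\big)^2\le\rho\Var\nabla g(\xi_i).
\end{equation}
This step is also used by \citet{JB04}. For rare events we need a version adapted to powers close to one. Call $(\beta,g)$ \emph{admissible} if $g\in\mathcal C$ and either $\beta=1$, or $0<\beta\le1/2$ and $\inf g>0$. Put $\Psi(y,v)=y^{\beta-1}|v|^2$, with $y^0=1$.

\begin{lemma}[One summand]\label{lem:one}
Let $(\beta,g)$ be admissible. Evaluate $g$ and $\nabla g$ at $\xi_i$, and put $G=\E g$ and $D=\E\nabla g$. Then
\[
G^{\beta-1}D^\top K_iD\le\frac8\beta\big[\E g^{1+\beta}-G^{1+\beta}\big]+\frac{3\rho}\beta\big[\E\Psi(g,\nabla g)-\Psi(G,D)\big],
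\]
and both brackets are nonnegative.
\end{lemma}

\begin{proof}
For $\beta=1$, \eqref{eq:linear} gives $D^\top K_iD\le2\Var g+2\rho\Var\nabla g$.

Let $\beta\le1/2$. By homogeneity we may take $G=1$. For $z>0$ and $0\le t\le1/2$, the weighted AM--GM inequality $z^{1-t}\le(1-2t)z+2t\sqrt z$ rearranges to the inequality of \citet{KM10},
\[
t(\sqrt z-1)^2\le t+(1-t)z-z^{1-t}.
\]
Put $w=g^{(1-\beta)/2}$ and $v=g^{(1+\beta)/2}$, and note that $|w-1|\le|\sqrt g-1|$. Taking $(z,t)=(g,\beta)$, and then $(z,t)=(g^{1+\beta},\beta/(1+\beta))$, we get
\[
\beta\,\E(w-1)^2\le1-\E w^2,\qquad\beta\,\E(v-1)^2\le\E g^{1+\beta}-1 .
\]
Let $Y=\nabla g/w=\frac2{1+\beta}\nabla v$, so that $\E[wY]=D$. The second bracket equals
\[
\E|Y|^2-|D|^2=\E|Y-wD|^2+|D|^2(1-\E w^2)\ge\E|Y-wD|^2+\beta\,\E|(w-1)D|^2 .
\]
By Cauchy--Schwarz, the right side is at least $\frac\beta{1+\beta}\E|Y-D|^2$. Finally, the Poincar\'e inequality for $\frac2{1+\beta}v-\ip D\cdot$ gives
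\[
D^\top K_iD\le8\Var v+2\rho\,\E|Y-D|^2 .
\]
Combine these bounds, using $2(1+\beta)\le3$.
\end{proof}

We will use the matrix Chernoff bound \citep[Theorem~1.1]{Tro12} in the following form. If independent $d\times d$ matrices satisfy $0\preceq T_i\preceq\rho I$ and $\sum_i\E T_i\succeq bI$, then
\begin{equation}\label{eq:chernoff}
\PP\big\{\textstyle\sum_iT_i\not\succeq(b/2)I\big\}\le d\,e^{-b/(8\rho)} .
\end{equation}
The next proof reveals the summands in random order and applies a form of the hole-filling argument of \citet{Wid71}.

\begin{lemma}[A group of summands]\label{lem:group}
Let $K_J\succeq I/6$ and let $(\beta,g)$ be admissible. With $g$ and $\nabla g$ evaluated at $S_J$,
\[
\Psi(\E g,\E\nabla g)\le\frac{768}\beta\,\E g^{1+\beta}+2\eta^{2\beta}\,\E\Psi(g,\nabla g).
\]
\end{lemma}

\begin{proof}
For $A\subset J$, let $G_A$ and $D_A$ be the conditional expectations of $g(S_J)$ and $\nabla g(S_J)$ given $(\xi_j)_{j\in A}$. Put
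\[
\mathsf m(A)=\E G_A^{1+\beta},\qquad\mathsf e(A)=\E\Psi(G_A,D_A).
\]
For $i\in J\setminus A$, apply Lemma~\ref{lem:one} conditionally to $x\mapsto Q_{J\setminus(A\cup i)}g(S_A+x)$. It shows that $\mathsf m$ and $\mathsf e$ are nondecreasing, and that
\begin{equation}\label{eq:step}
\E\big[G_A^{\beta-1}D_A^\top K_iD_A\big]\le\frac8\beta\{\mathsf m(A\cup i)-\mathsf m(A)\}+\frac{3\rho}\beta\{\mathsf e(A\cup i)-\mathsf e(A)\}.
\end{equation}
Let $A_t$ contain each element of $J$ independently with probability $t$. Write $\mathsf m(t)$ and $\mathsf e(t)$ for the averages of $\mathsf m(A_t)$ and $\mathsf e(A_t)$. These are polynomials in $t$, and
\begin{equation}\label{eq:russo}
(1-t)\,\mathsf m'(t)=\E\sum_{i\in J\setminus A_t}\{\mathsf m(A_t\cup i)-\mathsf m(A_t)\},
\end{equation}
with the same formula for $\mathsf e$.

For $t\le1/2$, \eqref{eq:chernoff} gives $K_{J\setminus A_t}\succeq I/24$ except with probability $d\eta^6\le\eta^2$. Sum \eqref{eq:step} over $i$ and average over $A_t$, using $\mathsf e(A_t)\le\mathsf e(1)$ on the exceptional event. This yields
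\[
\mathsf e(t)-\tau\,\mathsf e'(t)\le\eta^2\mathsf e(1)+\frac{192}\beta\,\mathsf m'(t),\qquad\tau=\frac{72\rho}\beta .
\]
Fix $s\le1/4$. Multiply by $\tau^{-1}e^{-(t-s)/\tau}$ and integrate over $t\in[s,1/2]$:
\[
\mathsf e(0)\le\mathsf e(s)\le\big(e^{-1/(4\tau)}+\eta^2\big)\mathsf e(1)+\frac{192}\beta\int_s^{1/2}\tau^{-1}e^{-(t-s)/\tau}\,\mathsf m'(t)\,\rd t .
\]
The average of the last integral over $s\in[0,1/4]$ is at most $4\mathsf m(1)$. Since $e^{-1/(4\tau)}=\eta^{2\beta}\ge\eta^2$, the lemma follows.
\end{proof}

\begin{lemma}[Stein's identity with relative error]\label{lem:stein}
Let $L\ge2$ and $\rho L^2\le c$. Let $g\in\mathcal C$ satisfy $|g|\le1$ and $|\nabla g|\le1/\eta$. For every unit vector $u$,
\[
\big|\E[\ip uS\,g(S)-\partial_ug(S)]\big|\le CL\sqrt\rho\,\big(\E|g(S)|+e^{-L}\big).
\]
\end{lemma}

\begin{proof}
Put $\ep=e^{-L}$. We can write $g=2(g_+-g_-)$ with $g_\pm=(\sqrt{g^2+\ep^2}\pm g)/4$. These functions satisfy the hypotheses, and $0\le g_\pm\le|g|+\ep$. So we may assume $g\ge0$. Let $\bar p=\E g(S)+\ep$.

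Assign the indices at random to three groups. Since $3d\eta^{24}<1$, \eqref{eq:chernoff} shows that some partition $J_1,J_2,J_3$ has $K_{J_l}\succeq I/6$ for each $l$.

\emph{Step 1: a logarithmic gradient bound.} This step is an analogue of the heat semigroup estimate of \citet{BL96}. Lemma~\ref{lem:group} with $\beta=1$, applied to translates of $g$, gives $|\nabla Q_{J_1}g|^2\le770$ everywhere. Let $F=Q_{J_2}(Q_{J_1}g+\ep)$. Apply the lemma again, with $\beta=1/L$, to translates of $Q_{J_1}g+\ep$, which takes values in $[\ep,2]$. Pointwise,
\[
|\nabla F|^2\le CL\,F^{2-\beta}+C\eta^{2/L}(F/\ep)^{1-\beta}.
\]
Since $F\ge\ep$, we have $F^{-\beta}\le e$ and $(F/\ep)^{1-\beta}\le e^{2L}F^2$. Also $\eta^{2/L}\le e^{-2L}$ when $\rho L^2\le1/576$. Hence
\[
|\nabla F|\le\lambda F\quad\text{on }\R^d,\qquad\text{with }\lambda^2=CL\ge1 .
\]

\emph{Step 2: the influence of single summands on the gradient.} This step plays the role of the level-two inequality of \citet{Tal96}. Use the notation from the proof of Lemma~\ref{lem:group}, for the function $F$, the group $J_3$ and $\beta=1$. Step~1 gives $|D_A|\le\lambda G_A$, so $\mathsf e(t)\le\lambda^2\mathsf m(t)$. Moreover $\mathsf m(0)=\bar p^{\,2}$. By \eqref{eq:linear},
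\begin{equation}\label{eq:up}
\mathsf m(A\cup i)-\mathsf m(A)\le2\,\E[D_A^\top K_iD_A]+2\rho\{\mathsf e(A\cup i)-\mathsf e(A)\}.
\end{equation}
Since $K_{J_3}\preceq I$, \eqref{eq:russo} gives $\mathsf m'\le4\mathsf e+2\rho\,\mathsf e'$ on $[0,1/2]$. As $\mathsf e$ is nondecreasing,
\[
\mathsf m(t)\le\bar p^{\,2}+(4t+2\rho)\,\mathsf e(t)\le\bar p^{\,2}+(4t+2\rho)\lambda^2\mathsf m(t).
\]
Take $t=1/(12\lambda^2)$, which is at least $\rho$ if $c$ is small. Then $\mathsf m(t)\le2\bar p^{\,2}$ and $\mathsf e(t)\le2\lambda^2\bar p^{\,2}$.

The vectors $D_{\{i\}}-D_\emptyset$, $i\in A$, are mutually orthogonal projections of $D_A$. Hence $\mathsf e(A)\ge\sum_{i\in A}\Var D_{\{i\}}$, and so $\mathsf e(t)\ge t\sum_{i\in J_3}\Var D_{\{i\}}$. Note that $D_{\{i\}}=\E[\nabla g(S)\mid\xi_i]$. Permuting the three groups and adding, we obtain
\[
\sum_{i=1}^n\Var\E[\nabla g(S)\mid\xi_i]\le72\lambda^4\bar p^{\,2}.
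\]

\emph{Step 3: conclusion.} Let $g_i(x)=\E g(x+S-\xi_i)$ and $D=\E\nabla g(S)$. Because $\sum_iK_i=I$,
\[
\E[\ip uS\,g(S)]-\ip uD=\sum_i\E\big[\ip u{\xi_i}\big(g_i(\xi_i)-\E g(S)-\ip D{\xi_i}\big)\big].
\]
By Cauchy--Schwarz, \eqref{eq:linear} and $\sum_iu^\top K_iu=1$, this is at most
$\big(\rho\sum_i\Var\nabla g_i(\xi_i)\big)^{1/2}\le\sqrt{72\rho}\,\lambda^2\bar p$ in absolute value.
\end{proof}

Lemma~\ref{lem:stein} tolerates exponentially large gradients. To reach all measurable functions, we show that $S$ has almost no structure below that scale. The lemma is a quantitative relative of the absolute continuity results of \citet{DR16} for measures under a divergence constraint.

\begin{lemma}[Smoothness at small scales]\label{lem:smooth}
For an independent standard normal vector $N$, we have $\TV(S,S+\eta N)\le Cd\eta$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:group} gives
\[
|\E\nabla g(S)|^2\le768\,\E g(S)^2+2\eta^2\,\E|\nabla g(S)|^2\qquad(g\in\mathcal C).
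\]
Apply the Riesz representation theorem to each coordinate. There are a vector field $\zeta$ and a matrix field $R$ such that
\[
\E\nabla g(S)=\E[\zeta(S)g(S)+R(S)\nabla g(S)],\qquad\E|\zeta(S)|^2\le768d,\qquad\E|R(S)|^2\le2d\eta^2 .
\]
Let $Y_s=S+\mathbb B_s$, with $\mathbb B$ an independent Brownian motion. Let $q_s$ be the density of $Y_s$ and $b_s=\nabla\log q_s$. Let $\zeta_s(y)$ and $R_s(y)$ be the conditional expectations of $\zeta(S)$ and $R(S)$ given $Y_s=y$. They are smooth in $(s,y)$ for $s>0$. Taking $g$ to be the $\N(y,sI)$ density gives $-\nabla q_s=q_s\zeta_s-\operatorname{div}(q_sR_s)$, with the divergence taken by rows. That is,
\[
(I-R_s)\,b_s=\operatorname{div}R_s-\zeta_s .
\]
Therefore
\begin{equation}\label{eq:drift}
|b_s|^2\le8|\zeta_s|^2+8d\,|\nabla R_s|^2\qquad\text{wherever }|R_s|\le1/2 .
\end{equation}

Let $t=\eta^2/2$ and $0<t_0<t$, and run $Y$ backward from time $t$ to time $t_0$. The reversed process is a Brownian motion started at $Y_t$, plus the drift $b_s(Y_s)$ \citep{Fol85}. Along it, $R_s(Y_s)$ is a continuous square-integrable martingale. It\^o's formula identifies its quadratic variation, which gives
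\[
\E\int_{t_0}^t|\nabla R_s(Y_s)|^2\,\rd s\le\E|R(S)|^2\le2d\eta^2 .
\]
Switch the drift off as soon as $|R_s(Y_s)|\ge1/2$. By Doob's inequality, this changes the path with probability at most $8d\eta^2$.

The relative entropy of a Brownian motion with adapted drift, with respect to one without drift, is at most half the expected integral of the squared drift \citep[Proposition~1]{Leh13}. By \eqref{eq:drift}, for the modified process this is at most $C(dt+d^2\eta^2)$. Without drift, the endpoint has the law of $S+\sqrt{2t-t_0}\,N$. Pinsker's inequality now gives
\[
\TV\big(Y_{t_0},\,S+\sqrt{2t-t_0}\,N\big)\le Cd\eta .
\]
Let $t_0\to0$, and use the lower semicontinuity of total variation under weak convergence.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:replace}}\label{sec:replace}

Rotate so that $P$ projects onto the first $k$ coordinates, and write $x=(x',x'')$ accordingly. Let $\bar f(x)=\E f(x+\eta N)$. This function has bounded derivatives of all orders, and $|\nabla\bar f|\le1/\eta$.

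By Lemma~\ref{lem:smooth}, replacing $f$ by $\bar f$ changes $\E f(S)$ by at most $Cd\eta$. The same holds for $\E f(S^\circ)$: apply the lemma to the last $d-k$ coordinates, and note that the independent normal coordinates contribute at most $\eta\sqrt k$. Since $\rho L\le\delta^2$ is small,
\[
d\eta\le e^{-1/(1152\rho)}\le C\sqrt\rho\,e^{-L}.
\]
It is therefore enough to prove the lemma for $\bar f$.

Now let $N$ be standard normal in $\R^k$. For $\tau\in[0,\pi/2]$, put $x_\tau=(x'\cos\tau+N\sin\tau,\,x'')$ and
\[
f_\tau(x)=\E\bar f(x_\tau),\qquad g_j(x)=\E[N_j\bar f(x_\tau)],\qquad\chi(\tau)=\E f_\tau(S).
\]
Then $\chi(0)=\E\bar f(S)$ and $\chi(\pi/2)=\E\bar f(S^\circ)$. Gaussian integration by parts gives $g_j(x)=\sin\tau\,\E\,\partial_j\bar f(x_\tau)$, and differentiation gives $\partial_jg_j(x)=\cos\tau\,\E[N_j\partial_j\bar f(x_\tau)]$. Hence
\[
\chi'(\tau)=\sum_{j=1}^k\E\big[\partial_jg_j(S)-\ip{e_j}S\,g_j(S)\big].
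\]
Each $g_j$ satisfies the hypotheses of Lemma~\ref{lem:stein}. For every unit vector $v\in\R^k$,
\[
\sum_jv_jg_j(x)\le\sqrt{2L}\,f_\tau(x)+\E\big(\ip vN-\sqrt{2L}\big)_+\le\sqrt{2L}\,f_\tau(x)+e^{-L}.
\]
Thus $\sum_j|g_j|\le\sqrt k\,(\sqrt{2L}f_\tau+e^{-L})$, and Lemma~\ref{lem:stein} yields
\[
|\chi'|\le CL\sqrt\rho\,\big(\sqrt{2kL}\,\chi+2ke^{-L}\big)\le C\delta\,\big(\chi+\sqrt k\,e^{-L}\big).
\]
Since $\delta\le c$, Gr\"onwall's inequality completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}

Work under $\PP^\circ$, conditionally on $\hW$, and write $r(x)=\tilde\pi(\Gamma x+\hW)$. Given selection, $\hat\theta$ has density proportional to $\varphi(x;\theta,\sigma^2)r(x)$. So the oracle pivot is uniform.

For the rerun pivot, let $\ell_{j_0}=\mathbf 1\{\hM=M\}$, which agrees with the definition on the selection event. The joint density of $(x_0,j_0,\ell_0,\dots,\ell_B)$ is
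\[
\frac1{B+1}\,\varphi(x_{j_0};\theta,\sigma^2)\prod_{j=0}^Br(x_j)^{\ell_j}\{1-r(x_j)\}^{1-\ell_j}.
\]
The product does not involve $j_0$. Given the grid, the labels and the event $\ell_{j_0}=1$, the index $j_0$ therefore equals $j$ with probability proportional to $\ell_j\varphi(x_j;\theta,\sigma^2)$. The variable $H_{\rm re}(\theta)$ is its randomized probability integral transform, so it is uniform.

For the limit, let $g=\varphi(\cdot\,;\vartheta,\sigma^2)\,r$. As $h\to0$, the Riemann sums $h\sigma\sum_{j\ge1}g(x\pm jh\sigma)$ converge in $L^1_{\rm loc}(\rd x)$ to the corresponding half-line integrals. This is clear for continuous $g$ of compact support. It extends to all $g\in L^1$, because the sums are uniformly bounded operators from $L^1$ to $L^1_{\rm loc}$. The labels add noise of variance $O(h)$, the term $j_0$ contributes $O(h)$, and both ends of the grid diverge in probability. Since $\hat\theta$ has a density, the claim follows. \qed

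\subsection{Proof of Proposition~\ref{prop:sharp}}

Let $X$ be gamma with scale one and shape at most one. Its density $q$ satisfies $q(x+y)\le q(x)e^{-y}$, so $\PP\{X>x\}\le q(x)$. Integration by parts and Cauchy--Schwarz give Hardy's inequality
\begin{equation}\label{eq:hardy}
\E\big(g(X)-g(0)\big)^2\le4\,\E g'(X)^2 .
\end{equation}

(i) Let each $X_i$ have shape $\nu/n$. Then $\Sigma=\nu$, and \eqref{eq:hardy} gives $\rho=4/\nu$. Let $\psi$ be the log-ratio of the density of $S=(\hZ-\nu)/\sqrt\nu$ to the standard normal density. Direct calculation gives
\[
\psi'(t)=\frac{t^2-1}{\sqrt\nu+t}.
\]
Select with probability one when $S\in[-b-1,-b]$, with probability $\alpha/(2-\alpha)$ when $S\in[b,b+1]$, and never otherwise. Put $x=b^3/\sqrt\nu\le1$. Stirling's formula and the display give $|\psi|\le C$ on $[-b-1,b+1]$. Hence $L\asymp b^2$ and $x\asymp\sqrt{\rho L^3}$.

Under $\PP^\circ$ given selection, the right interval has mass $\alpha/2$. Coverage thus fails on the right interval, and on a part of the left interval that also has mass $\alpha/2$. We have
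\[
\psi(b)-\psi(-b)=\int_0^b(t^2-1)\frac{2\sqrt\nu}{\nu-t^2}\,\rd t\ge\frac x2,\qquad
\psi(-b)-\psi(-b-1)\le\frac{2b^2}{\sqrt\nu}\le\frac x4 .
\]
Since $\psi$ increases on both intervals, the true conditional odds of non-coverage are at least
\[
\frac{\alpha/2}{1-\alpha}\big(e^{x/2}+e^{-x/4}\big)\ge\frac\alpha{1-\alpha}\Big(1+\frac x8\Big).
\]
The probability of non-coverage is therefore at least $\alpha+\alpha(1-\alpha)x/9$.

(ii) Place a standard Laplace variable on one of the two axes of $\R^2$, chosen at random. This vector has identity covariance. By \eqref{eq:hardy} on each half-axis, its Poincar\'e constant is at most $4$. Let $X_i$ stack $4^n$ independent copies, so that $\rho=4/n$. Take $a=(1,\dots,1)$. Then $\theta=0$, and $\hat\theta/\sigma$ is a standardized sum of i.i.d.\ Laplace variables.

Select when $\hat\theta/\sigma>z_{1-\alpha/2}$ or no coordinate of $\hZ$ is zero. The second event has probability at most $(1-2^{-n})^{4^n}\to0$, so $p\to\alpha/2$. Since $\Gamma$ is proportional to $a$, we have $\pi(\Gamma x+\hW)=1$ for all but finitely many $x$. The oracle interval is thus the unadjusted one, which misses $\theta$ on the first event. \qed

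\subsection{Proof of Theorem~\ref{thm:cov}}

We may assume that $\delta_1=L^{3/2}(\sqrt\rho+\gamma)$ is below a small universal constant.

We first record a tail bound. Suppose $K_J\preceq tI$. Inequality \eqref{eq:up} holds for any function in $\mathcal C$ and any group. Sum it along an increasing chain of subsets of $J$, and use Jensen's inequality on $\E[D_A^\top K_iD_A]$. This shows that $S_J$ has Poincar\'e constant at most $2(t+\rho)$. A Poincar\'e constant $s^2$ implies that $1$-Lipschitz functions deviate from their means by more than $sy$ with probability at most $Ce^{-cy}$ \citep{BL97}. Hence, for unit vectors $v$,
\begin{equation}\label{eq:tail}
\PP\big\{|\ip v{S_J}|>CL\sqrt{t+\rho}\big\}\le e^{-L}.
\end{equation}

Let $u=\Sigma^{1/2}a/\sigma$ and $\hat u=\Sigma^{-1/2}\hat c/\sigma$. Then $|u|=1$, $|\hat u-u|=\Delta$ and $\hat\theta=\theta+\sigma\ip uS$. Condition on $\hat c$ and $(X_i)_{i\in A}$, and suppose that $\Delta\le\gamma$. Put
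\[
K=I-K_A,\qquad s^2=\ip u{\hat u}=\hat\sigma^2/\sigma^2,\qquad q=\hat u^\top K^{-1}\hat u,\qquad v=K^{-1}\hat u/q .
\]
Both $s^2$ and $q$ are $1+O(\gamma)$, and $|u-s^2v|\le C\gamma$. Define $Y$ by $S=Y+\ip v{S_{A^c}}\hat u$.

The vectors $K^{-1/2}\xi_i$, $i\notin A$, have total covariance $I$ and Poincar\'e constants at most $2\rho$. Apply Lemma~\ref{lem:replace} to them, in the direction $K^{-1/2}\hat u$. It replaces $S$ by $S'=Y+q^{-1/2}N\hat u$, with $N$ an independent $\N(0,1)$ variable. After averaging over the conditioning, we get, for any measurable $f(\hat c,\cdot)$ between zero and the selection probability,
\[
\big|\E[\{f(\hat c,S)-f(\hat c,S')\};\,\Delta\le\gamma]\big|\le C\delta_1p .
\]
Given $(\hat c,Y)$, the variable $\ip u{S'}$ is $\N(b,s^4/q)$, where
\[
b=\ip uY=\ip u{S_A}+\ip{u-s^2v}{S_{A^c}} .
\]
By \eqref{eq:tail}, the event $\mathcal G=\{\Delta\le\gamma,\ |b|\le CL(\sqrt\rho+\gamma)\}$ fails with probability at most $\PP\{\Delta>\gamma\}+2e^{-L}$.

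On $\mathcal G$, let $S''$ be a point of the line $Y+\R\hat u$ with $\ip u{S''}\sim\N(0,s^2)$ given $(\hat c,Y)$. The densities of $\N(b,s^4/q)$ and $\N(0,s^2)$ have ratio $1+O(\delta_1)$ on $[-3\sqrt L,3\sqrt L]$. Each has mass at most $2e^{-L}$ outside that interval. Altogether,
\[
\big|\E f(\hat c,S)-\E[f(\hat c,S'');\mathcal G]\big|\le C\delta_1p+C\big(\PP\{\Delta>\gamma\}+e^{-L}\big).
\]
Under $S''$ and given $(\hat c,Y)$, the estimator is $\N(\theta,\hat\sigma^2)$ and $\hZ-\hat\Gamma\hat\theta$ is fixed. By the proof of Proposition~\ref{prop:exact}, the plug-in pivots are then exactly uniform given selection. The last display takes the place of \eqref{eq:transfer}, and the proof ends as for Theorem~\ref{thm:main}(i). \qed

\end{document}
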